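# Aubin Continuity without Local Uniqueness in Bang-Bang Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Pontryagin map of a linear-quadratic problem with three box-constrained controls can be Aubin continuous under canonical perturbations and yet two-valued. As is usual for bang-bang problems, controls are measured in $L^1$ and tilts of the control in $W^{1,\infty}$. We then study regular bang-bang extremals of smooth control-affine problems with box constraints and free endpoint. The Poisson brackets at simultaneous switches define an oriented graph, and a graph guarantees that Aubin continuity implies Lipschitzian localization if and only if it has no directed triangle. When at most three controls switch at once, the number of branches of an Aubin continuous Pontryagin map is a power of two not exceeding $2^\nu$, where $\nu$ is the Morse index with respect to the switching times. This bound is attained for every $\nu\ge1$. For general control polytopes in $\mathbf R^3$, arbitrarily many branches occur even when all brackets vanish.

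**Mathematics Subject Classifications (2020):** 49K40, 49K30, 49J53, 90C31.

**Key words:** Aubin continuity, strong regularity, bang-bang control, multiple switches, piecewise linear maps.

## 1. Introduction

A map with a Lipschitzian localization is Aubin continuous, and for optimality systems the converse is often true. Dontchev and Rockafellar [4] proved it for variational inequalities over polyhedra. Dontchev, Hager, Malanowski and Veliov [3] proved it for control-constrained optimal control problems whose nearby extremals are local minimizers. They asked exactly when the two properties agree, and whether the theorem of [4] extends to nonpolyhedral sets or to other maps with polyhedral structure.

In finite dimensions much is now known. Ma and Sun [9] proved the equivalence for $C^2$-cone reducible sets. Ouyang and Milzarek [11] gave a topological criterion for subdifferentials of definable prox-regular functions, and excluded branching at their minimizers. In the counterexamples known to us, the singularity is built into the data: Kummer's piecewise quadratic function (see [7]), and the convex sets of [9, Section 5], which give any finite number of branches.

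In optimal control no special data are needed. Consider the problem

$$
\text{minimize }\int_0^1\sum_{i=1}^3u_i\Big(x_{i-1}-x_i+3t-\tfrac32\Big)\,dt,\qquad \dot x=u,\quad x(0)=0,\quad |u_i|\le1, \tag{1}
$$

with indices taken modulo 3. It has an extremal, of saddle type, at which all controls switch from $1$ to $-1$ at $t=1/2$. We prove that its Pontryagin map is Aubin continuous there, has two branches, and has no continuous selection through that extremal.

Eliminating the state and costate from the optimality system of (1) leaves a linear variational inequality over a pointwise cube, with a self-adjoint integral operator. So the theorem of [4] fails for this polyhedral structure. We use the norms that are standard for bang-bang problems [6, 15], since a displaced jump is not small in $L^\infty$. We make no claim about the $L^\infty$ setting of [3].

Earlier stability results for bang-bang extremals give sufficient conditions for local uniqueness. Double switches are treated in [5, 12]. The strong regularity theory of [2] and [6, Theorem 5.1] uses a symmetry assumption, which says that the brackets $h_{ij}$ defined below vanish. Our criterion allows regular switches of any multiplicity and needs no optimality assumption. It identifies the only possible cause of branching under box constraints: three controls that switch together and whose brackets are cyclically oriented.

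Two ingredients are borrowed. The reduction to switching times is classical; see [1, 13]. The principle that injectivity of a coherently oriented piecewise linear map is decided in codimension two is due to Kuhn and Löwen [8]; see also [14, 16].

Section 2 gives a general result on counting branches. Section 3 studies the piecewise linear maps produced by multiple switches, and Section 4 derives the upper bounds for control problems. Section 5 shows that these bounds are sharp. Section 6 treats control polytopes other than boxes.

## 2. Aubin Continuous Maps with Several Branches

Let $P$ and $Z$ be normed spaces, let $S$ map $P$ to the subsets of $Z$, and let $w^0\in S(0)$. All properties below refer to the point $(0,w^0)$.

DEFINITION 2.1. The map $S$ is *Aubin continuous* if there are a constant $M$ and neighborhoods $V$ of $0$ and $W$ of $w^0$ such that, for $p,p'\in V$, every point of $S(p)\cap W$ lies within $M\|p-p'\|$ of a point of $S(p')$. It has a *Lipschitzian localization* if $V$ and $W$ can be chosen so that $S(\cdot)\cap W$ is a Lipschitz function on $V$.

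It has *$N$ branches* if, for each sufficiently small ball $W$ about $w^0$, there is a neighborhood $V$ of $0$ such that $S(p)\cap W$ has at most $N$ points for all $p\in V$, and exactly $N$ points for a dense set of $p\in V$.

DEFINITION 2.2. A *reduction* of $S$ is a pair of Lipschitz maps $\Phi(s,p)\in\mathbf R^r$ and $w(s,p)\in Z$, defined near the origin of $\mathbf R^r\times P$, with $\Phi(0,0)=0$ and $w(0,0)=w^0$, such that:

(R1) near $(0,w^0)$, the graph of $S$ coincides with $\{(p,w(s,p))\mid\Phi(s,p)=0\}$;

(R2) for some constant $C$, $|s-s'|\le C\big(\|w(s,p)-w(s',p')\|+\|p-p'\|\big)$ whenever $\Phi(s,p)=\Phi(s',p')=0$;

(R3) there is a linear map $\Lambda:\mathbf R^r\to P$ with $\Phi(s,p+\Lambda y)=\Phi(s,p)-y$.

We use the following fact from the theory of maps of bounded length distortion [10]. Let $f$ be a Lipschitz map from a domain of $\mathbf R^r$ to $\mathbf R^r$, with $\det\nabla f\ge\delta>0$ almost everywhere. Then the fibers of $f$ are discrete, and

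$$
f(B_\rho(s))\supset B_{\rho/M}(f(s)) \tag{2}
$$

for every closed ball $B_\rho(s)$ in the domain. Here $M$ depends only on $r$, $\delta$ and the Lipschitz constant. For $r=1$ this is elementary.

THEOREM 2.1. *Let $(\Phi,w)$ be a reduction of $S$.*

(a) *If $S$ is Aubin continuous, then $\Phi(\cdot,0)^{-1}$ is Aubin continuous at $(0,0)$.*

(b) *Suppose that, for a fixed sign and some $\delta>0$, we have $\pm\det\nabla_s\Phi(s,p)\ge\delta$ for every small $p$ and almost every small $s$. Then $S$ is Aubin continuous and has $N$ branches, where $N\ge1$ is the absolute value of the local degree of $\Phi(\cdot,0)$ at $0$. If $N=1$, then $S$ has a Lipschitzian localization. If $N>1$, then $S$ has no continuous local selection through $w^0$.*

*Proof.* By (R1) and (R2), the graph of $S$ is locally bi-Lipschitz equivalent to the graph of $p\mapsto\{s\mid\Phi(s,p)=0\}$, by a map preserving $p$. We may therefore replace $S$ by the latter map. Then $S(\Lambda y)=\Phi(\cdot,0)^{-1}(y)$, which gives (a).

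In case (b), inclusion (2) holds for the maps $\Phi(\cdot,p)$ with a common $M$. If $\Phi(s,p)=0$ and $s,p,p'$ are small, it gives a zero $s'$ of $\Phi(\cdot,p')$ with

$$
|s-s'|\le M|\Phi(s,p')-\Phi(s,p)|. \tag{3}
$$

This proves Aubin continuity.

Take a small open ball $B$ about $0$ whose closure contains no other zero of $\Phi(\cdot,0)$. The zeros of $\Phi(\cdot,p)$ in $B$ tend to $0$ with $p$, so their number does not depend on the choice of $B$ when $p$ is small. For small $p$ and $y$ we have $|\deg(\Phi(\cdot,p),B,y)|=N$.

A Lipschitz map sends null sets to null sets. Hence, for almost every $y$, the map $\Phi(\cdot,p)$ is differentiable at all preimages of $y$, with determinants of the same nonzero sign. Such a $y$ has exactly $N$ preimages in $B$. Since $\Phi(\cdot,p)$ is open, no small $y$ has more. By (R3), $S$ has $N$ branches. For $N=1$, Aubin continuity now gives a Lipschitzian localization.

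Finally, a continuous selection through $w^0$ gives a continuous right inverse of $\Phi(\cdot,0)$ that fixes $0$. By invariance of domain, its image is a neighborhood of $0$. The map $\Phi(\cdot,0)$ is injective on that image, so $N=1$. □

## 3. Piecewise Linear Maps

Let $Q$ be a symmetric and $c$ a skew-symmetric $r\times r$ matrix. Draw an arc $\alpha\to\beta$ when $c_{\alpha\beta}>0$, and set

$$
G(s)=Qs+\sum_{\alpha\to\beta}c_{\alpha\beta}|s_\alpha-s_\beta|\,(e_\alpha-e_\beta). \tag{4}
$$

Thus $G_\alpha(s)=(Qs)_\alpha+\sum_\beta c_{\alpha\beta}|s_\alpha-s_\beta|$.

The hyperplanes $s_\alpha=s_\beta$ belonging to the arcs divide $\mathbf R^r$ into open *chambers*. On each chamber $G$ is given by a symmetric matrix, called a *piece*:

$$
Q+\sum_{\alpha\to\beta}c_{\alpha\beta}\operatorname{sgn}(s_\alpha-s_\beta)E_{\alpha\beta},\qquad E_{\alpha\beta}=(e_\alpha-e_\beta)(e_\alpha-e_\beta)^{\mathsf T}.
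$$

We call $G$ *coherent* if the determinants of all pieces have the same nonzero sign. This is equivalent to openness of $G$ [16, Section 2.3]. A coherent map has the following properties.

PROPERTY 3.1. It vanishes only at $0$, and $N(G):=|\deg G|$ is the largest number of preimages of a point. This follows from Theorem 2.1 with $\Phi(s,p)=G(s)-p$, and from homogeneity. The degree is constant along homotopies of positively homogeneous maps that vanish only at $0$.

PROPERTY 3.2. All pieces have the same number $\nu(G)$ of negative eigenvalues. Indeed, adjacent pieces differ by a matrix of rank one. The determinant is therefore affine, and hence nonzero, on the segment between them.

PROPERTY 3.3. The directional derivative of $G$ at $\bar s$ is obtained by replacing $|s_\alpha-s_\beta|$ with $\operatorname{sgn}(\bar s_\alpha-\bar s_\beta)(s_\alpha-s_\beta)$ whenever $\bar s_\alpha\ne\bar s_\beta$. We call it a *freezing* of $G$. It has the form (4), and its pieces are pieces of $G$, so it is coherent. A freezing of a freezing is again a freezing of $G$.

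PROPERTY 3.4. Let $L=\{s\mid s_\alpha=s_\beta\text{ for all arcs}\}$. For $l\in L$ we have $G(s+l)=G(s)+Ql$, and $Q$ is injective on $L$. Hence $G$ induces a coherently oriented map $\bar G:\mathbf R^r/L\to\mathbf R^r/QL$, whose fibers are in bijection with those of $G$.

We also note that, on the plane spanned by $e_1-e_2$ and $e_2-e_3$,

$$
\det(\lambda_1E_{12}+\lambda_2E_{23}+\lambda_3E_{31})=3(\lambda_1\lambda_2+\lambda_2\lambda_3+\lambda_3\lambda_1). \tag{5}
$$

LEMMA 3.1. *Let $G$ be coherent with $N(G)>1$. Suppose that it has exactly three arcs, joining the vertices $1,2,3$. Then $N(G)=2$ and the arcs form a directed cycle. Number them $1\to2\to3\to1$, and put $\Omega_+=\{s_1>s_3>s_2\}$ and $\Omega_-=-\Omega_+$. Then:*

(a) *The equation $G(s)=e_1-e_2$ has one solution in $\Omega_+$, one in $\Omega_-$, and no others.*

(b) *The form $Q$ is nondegenerate on $L$. The Schur complement of this block in the piece on $\Omega_\pm$ is*

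$$
\pm(\omega_1E_{12}-\omega_2E_{23}-\omega_3E_{31}),\qquad \omega_i>0,\quad \omega_1\omega_2+\omega_1\omega_3-\omega_2\omega_3>0, \tag{6}
$$

*where the $\omega_i$ may depend on the sign.*

*Proof.* The plane $\mathbf R^r/L$ is divided into six sectors by the rays

$$
e_1,\ -e_2,\ e_3,\ -e_1,\ e_2,\ -e_3, \tag{7}
$$

listed in cyclic order. The map $\bar G$ wraps the circle of rays monotonically $N(G)$ times, and the image of each sector has angle less than $\pi$. Hence $N(G)=2$.

Let $A_1,A_2,A_3$ be the classes of $e_1-e_2$, $e_2-e_3$, $e_3-e_1$ modulo $QL$. Their sum is zero. Let $\ell$ be any nonzero linear functional on $\mathbf R^r/QL$ with $\ell(A_1)=0$. Then $\ell\bar G$ is linear on each of the four sectors bounded by the rays $e_1,-e_2,-e_1,e_2$.

Since $N(G)=2$, the set where $\ell\bar G\neq0$ consists of four open sectors with alternating signs. Each of them contains one of these four rays. Otherwise $\ell\bar G$ would be linear on it and zero on two independent boundary rays, hence zero throughout. Thus the numbers $\ell\bar G(\pm e_1)$ have one strict sign, and the numbers $\ell\bar G(\pm e_2)$ have the other. Moreover,

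$$
\ell\bar G(e_1)+\ell\bar G(-e_1)=2c_{31}\ell(A_3),\qquad \ell\bar G(e_2)+\ell\bar G(-e_2)=2c_{23}\ell(A_2). \tag{8}
$$

It follows that $\ell(A_3)=-\ell(A_2)\ne0$ and $c_{31}c_{23}>0$. Since $\ell$ was arbitrary, $A_1$ and $A_3$ are independent.

Permuting the indices cyclically, we see that $c_{12},c_{23},c_{31}$ have the same sign, which we take to be positive. Then (8) and its cyclic permutations give

$$
\bar G(\pm e_1)\in\operatorname{cone}(A_3,A_1),\quad \bar G(\pm e_2)\in\operatorname{cone}(A_1,A_2),\quad \bar G(\pm e_3)\in\operatorname{cone}(A_2,A_3), \tag{9}
$$

where the cones are open.

The images of the rays (7) therefore visit these three cones in cyclic order, twice. Depending on the direction of rotation, either every step crosses one of the rays $A_i$, or every step crosses two. The second case would give four full turns, so the first case holds. Thus $A_1$ lies inside the images of the sectors $\operatorname{cone}(e_1,-e_2)$ and $\operatorname{cone}(-e_1,e_2)$. These sectors are $\Omega_+$ and $\Omega_-$. As $N(G)=2$, this proves (a).

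Independence of $A_1$ and $A_3$ means that $\mathbf R^r=L^\perp\oplus QL$, so $Q$ is nondegenerate on $L$. When $\mathbf R^r/QL$ is identified with $L^\perp$, the pieces of $\bar G$ become the Schur complements. These are symmetric and vanish on $L$, so they are linear combinations of $E_{12},E_{23},E_{31}$.

Write the Schur complement on $\Omega_\pm$ as in (6). The boundary rays of $\Omega_\pm$ are mapped to $\omega_1A_1+\omega_3A_3$ and $\omega_1A_1+\omega_2A_2$. By (9), all $\omega_i$ are positive. By (a), $A_1$ is a positive combination of these two independent vectors. The last inequality in (6) now follows from

$$
\omega_2(\omega_1A_1+\omega_3A_3)+\omega_3(\omega_1A_1+\omega_2A_2)=(\omega_1\omega_2+\omega_1\omega_3-\omega_2\omega_3)A_1. \qquad\square
$$

THEOREM 3.1. *Let $G$ be a coherent map of the form* (4).

(a) *If $N(G)>1$, then some freezing of $G$ satisfies the hypotheses of Lemma* 3.1. *In particular, the arcs of $G$ contain a directed triangle.*

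(b) *Suppose that every connected component of the underlying undirected graph has at most three vertices. Then $N(G)=2^b$, where the integer $b$ exceeds neither $\nu(G)$ nor the number of directed triangles.*

*Proof.* (a) Replace $G$ by a freezing that has $N>1$ and as few arcs as possible. Its freezing at any $\bar s\notin L$ has fewer arcs, and is therefore a homeomorphism. Hence $\bar G$ is a local homeomorphism away from $0$. It induces an $N(G)$-sheeted covering between spheres of dimension $d-1$, where $d=\operatorname{codim}L$.

For $d\ge3$ the sphere is simply connected, and for $d\le1$ a coherent map is injective. So $d=2$, and the underlying graph consists of two edges or of a triangle. Two edges give four sectors, whose images have total angle less than $4\pi$. This would force $N(G)=1$, so the graph is a triangle.

(b) We use induction on $r$, and may assume that $N(G)>1$. Let $1\to2\to3\to1$ be the triangle given by (a). It is a whole component. Put $L=\{s_1=s_2=s_3\}$, let $\Pi$ be the orthogonal projector onto $L$, and let $G_0=\Pi G|_L$. In a suitable orthonormal basis of $L$, the map $G_0$ has the form (4), with the triangle replaced by an isolated vertex. It suffices to prove that $G_0$ is coherent and that

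$$
\nu(G_0)=\nu(G)-1,\qquad N(G)=2N(G_0). \tag{10}
$$

*Step 1: the index.* For each chamber $\Sigma$ determined by the arcs outside the triangle, let $G_\Sigma$ be obtained by freezing those arcs in $\Sigma$. By (a) and Lemma 3.1, $N(G_\Sigma)=2$ for some $\Sigma$. For adjacent chambers, the maps $G_\Sigma$ differ by a linear map of rank one, so the segment between them consists of coherent maps. Hence $N(G_\Sigma)=2$ for every $\Sigma$, and Lemma 3.1 applies to all these maps.

By Lemma 3.1(b), the pieces of $G_0$ are nonsingular. By (5), the Schur complements (6) have exactly one negative eigenvalue on $L^\perp$. Additivity of inertia shows that each piece of $G_0$ has $\nu(G)-1$ negative eigenvalues. In particular, $G_0$ is coherent.

*Step 2: splitting the degree.* Let $G_\pm$ be obtained by freezing only the triangle, in $\Omega_\pm$, and let $y=e_1-e_2$. A solution of $G(s)=y$ solves $G_\Sigma(s)=y$ for some $\Sigma$. By Lemma 3.1(a), it lies in $\Omega_+\cup\Omega_-$.

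A solution of $G_\pm(s)=y$ solves the linear equation given by the piece of some $G_\Sigma$ on $\Omega_\pm$. By Lemma 3.1(a) again, the unique solution of that equation lies in $\Omega_\pm$. Since $G=G_\pm$ on $\Omega_\pm$, additivity of the degree gives

$$
N(G)=N(G_+)+N(G_-).
$$

*Step 3: the two summands.* Put $E=E_{12}-E_{23}$, which is nonsingular on $L^\perp$ by (5). For $\theta\ge0$ let $G_\pm^\theta=G_\pm\pm\theta E$. This leaves the blocks on $L$ unchanged and adds $\theta$ to $\omega_1$ and $\omega_2$ in (6). The last expression in (6) increases by $\theta(\omega_1+\omega_2)+\theta^2$. Hence $G^\theta_\pm$ is coherent for all $\theta\geq0$.

As $\theta\to\infty$, the maps $\big(\Pi+(1+\theta)^{-1}(I-\Pi)\big)G_\pm^\theta$ converge locally uniformly to $\Pi G\pm E$. Continue the homotopy by

$$
s\mapsto\Pi G\big(\Pi s+\lambda(I-\Pi)s\big)\pm Es,\qquad 1\ge\lambda\ge0.
$$

At a zero of any of these maps we have $s\in L$ and $G_0(s)=0$, so $s=0$. For $\lambda=0$ the map is the direct product of $G_0$ and a linear isomorphism. Thus $N(G_\pm)=N(G_0)$, which proves (10). □

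## 4. Bang-Bang Extremals

We consider the following problem on $[0,1]$, with data of class $C^2$ in $(x,t)$:

$$
\begin{aligned}
(\mathrm O)_p\qquad&\text{minimize }\int_0^1\Big[\varphi_0(x,t)+\sum_{i=1}^mu_i\varphi_i(x,t)+\vartheta^{\mathsf T}u+\psi^{\mathsf T}x\Big]dt\\
&\text{subject to }\ \dot x=f_0(x,t)+\sum_{i=1}^mu_if_i(x,t)-\xi,\qquad x(0)=0,\\
&\phantom{\text{subject to }}\ -1+\chi_i^-(t)\le u_i(t)\le1-\chi_i^+(t).
\end{aligned}
$$

The canonical parameter is $p=(\xi,\chi,\psi,\vartheta)\in P=L^\infty\times L^\infty\times L^\infty\times W^{1,\infty}$.

Let $q$ be the costate and $z=(x,q)$. Put

$$
H_i(z,t)=\varphi_i(x,t)+q^{\mathsf T}f_i(x,t),\qquad X_i=(\nabla_qH_i,-\nabla_xH_i).
$$

The switching functions are $\sigma_i(t)=H_i(z(t),t)+\vartheta_i(t)$ for $i=1,\dots,m$. The Pontryagin system consists of

$$
\dot z=X_0(z,t)+\sum_iu_iX_i(z,t)-(\xi,\psi),\qquad x(0)=0,\quad q(1)=0, \tag{11}
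$$

and the requirement that, for almost every $t$, the value $u(t)$ minimize $\sigma(t)^{\mathsf T}u$ over the perturbed box. Let $S(p)$ be the set of its solutions $w=(x,u,q)$ in $Z=W^{1,1}\times L^1\times W^{1,1}$. We omit the multipliers of the bounds, which are the positive and negative parts of $\sigma$.

Along any solution of (11),

$$
\dot\sigma_i=a_i+\sum_jh_{ij}u_j-\nabla_zH_i\cdot(\xi,\psi)+\dot\vartheta_i, \tag{12}
$$

where $a_i=\partial_tH_i+\nabla_zH_i\cdot X_0$, and $h_{ij}=\nabla_zH_i\cdot X_j=-h_{ji}$ is the Poisson bracket of $H_i$ and $H_j$.

DEFINITION 4.1. An extremal $w^0\in S(0)$ is *regular* if each $\sigma_i^0$ has finitely many zeros, all in $(0,1)$, and at each zero $t$ of $\sigma_i^0$,

$$
a_i(z^0(t),t)+\sum_jh_{ij}(z^0(t),t)v_j\ne0\quad\text{for all }v\text{ minimizing }\sigma^0(t)^{\mathsf T}v\text{ on }[-1,1]^m. \tag{13}
$$

For simple and double switches, (13) is the strong bang-bang Legendre condition of [13].

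A *switch* is a pair $(i,t)$ with $\sigma^0_i(t)=0$. List the switches as $(i(\alpha),t_\alpha)$, $\alpha=1,\dots,r$; we leave aside the trivial case $r=0$. Let $\varepsilon_\alpha$ be the sign of the expression in (13). Define

$$
c_{\alpha\beta}=\begin{cases}-\varepsilon_\alpha\varepsilon_\beta\,h_{i(\alpha)i(\beta)}(z^0(t_\alpha),t_\alpha)&\text{if }t_\alpha=t_\beta,\\0&\text{otherwise.}\end{cases} \tag{14}
$$

The *bracket graph* of $w^0$ has the switches as vertices, with an arc $\alpha\to\beta$ when $c_{\alpha\beta}>0$.

LEMMA 4.1. *At a regular extremal, $S$ has a reduction $(\Phi,w)$ with the following property. There is a map $G$ of the form* (4), *with $c$ given by* (14), *such that the Lipschitz constant of $\Phi(\cdot,p)-G$ on $B_\rho(0)$ tends to zero as $(\rho,p)\to0$.*

*Proof.* Choose short intervals $I_\alpha$ of equal length, centered at the $t_\alpha$ and disjoint for distinct times. Let $w\in S(p)$, with $(p,w)$ close to $(0,w^0)$. Then $\sigma$ is uniformly close to $\sigma^0$. So $\sigma_i$ has the strict sign of $\sigma^0_i$ outside the intervals with $i(\alpha)=i$.

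On $I_\alpha$, the value $u(t)$ is therefore within $O(\|p\|)$ of the face of the cube appearing in (13). By (12) and (13),

$$
\varepsilon_\alpha\dot\sigma_{i(\alpha)}\ge\text{const}>0\quad\text{a.e. on }I_\alpha. \tag{15}
$$

Thus $u_{i(\alpha)}$ changes bound exactly once in $I_\alpha$, at some time $t_\alpha+s_\alpha$. It passes from the bound near $\varepsilon_\alpha$ to the bound near $-\varepsilon_\alpha$.

For arbitrary small $(s,p)$, take the control with this structure and these switching times. Solve (11), first for $x$ and then for $q$, and call the result $w(s,p)$. Put

$$
\Phi_\alpha(s,p)=\varepsilon_\alpha\sigma_{i(\alpha)}(t_\alpha+s_\alpha).
$$

Both maps are Lipschitz by Gronwall's inequality. The sign conditions outside the $I_\alpha$ and the estimate (15) also hold along $w(s,p)$. Hence $w(s,p)\in S(p)$ exactly when $\Phi(s,p)=0$, which gives (R1).

The $L^1$ distance between two such controls is at least $\max_\alpha|s_\alpha-s'_\alpha|$, which gives (R2). For (R3), take tilts that depend linearly on $y$ and satisfy $\vartheta_{i(\alpha)}=-\varepsilon_\alpha y_\alpha$ on $I_\alpha$.

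To find $G$, it suffices to vary one coordinate at a time. Increase $s_\beta$ by $\lambda>0$, and let $\Delta$ denote the resulting increment. Below, $o(1)$ tends to zero with $|s|+\lambda+\|p\|$, and $o(\lambda)=\lambda\,o(1)$. The letter $k$ stands for various constants depending only on $\alpha$ and $\beta$.

Put $j=i(\beta)$, $\tau=t_\beta+s_\beta$ and $X=X_j(z^0(t_\beta),t_\beta)$. Since $\|\Delta z\|_\infty=O(\lambda)$,

$$
\Delta\dot z=A(t)\Delta z+2\varepsilon_\beta X\,\mathbf 1_{(\tau,\tau+\lambda)}+e,\qquad\|e\|_1=o(\lambda).
$$

Here $A$ is the derivative in $z$ of the right side of (11) along $w^0$. Let

$$
\zeta(t)=(t-\tau)_+-(t-\tau-\lambda)_+,\qquad v=\Delta z-2\varepsilon_\beta X\zeta.
$$

Then $\dot v=Av+2\varepsilon_\beta AX\zeta+e$. The $x$-part of $v(0)$ is zero, and the $q$-part of $v(1)$ is $\lambda$ times a fixed vector. This linear problem is well posed, because its equation for $x$ does not involve $q$.

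Since $\|\zeta-\lambda\mathbf 1_{(t_\beta,1)}\|_1=o(\lambda)$, we obtain $v=\lambda Y_\beta+o(\lambda)$ uniformly, for a fixed continuous function $Y_\beta$. Consequently,

$$
\varepsilon_\alpha\Delta\sigma_{i(\alpha)}(t)=-2c_{\alpha\beta}\zeta(t)+k\lambda+o(\lambda)\qquad\text{for }t=t_\alpha+o(1). \tag{16}
$$

When $t_\alpha\ne t_\beta$, we have used that $\zeta$ is identically $0$ or $\lambda$ near $t_\alpha$.

If $\alpha\ne\beta$ and $t_\alpha=t_\beta$, then $-2\zeta(t_\alpha+s_\alpha)=\Delta|s_\alpha-s_\beta|-\lambda$. Hence, for all $\alpha\ne\beta$,

$$
\Delta\Phi_\alpha=c_{\alpha\beta}\,\Delta|s_\alpha-s_\beta|+k\lambda+o(\lambda).
$$

For $\alpha=\beta$, formula (16) contributes $k\lambda+o(\lambda)$, and the time of evaluation also moves from $\tau$ to $\tau+\lambda$. On this interval, (12) gives

$$
\varepsilon_\beta\dot\sigma_j(t)=k+\sum_\gamma c_{\beta\gamma}\operatorname{sgn}(t-t_\beta-s_\gamma)+o(1).
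$$

Integration yields

$$
\Delta\Phi_\beta=\sum_\gamma c_{\beta\gamma}\,\Delta|s_\beta-s_\gamma|+k\lambda+o(\lambda).
$$

This proves the assertion, with $Q$ the matrix of the final constants $k$, provided that $Q$ is symmetric.

Let $J(s)$ be the cost of $w(s,0)$. The needle variation formula gives $\nabla J=2\Phi(\cdot,0)$. So $G$ is the locally uniform limit of the gradient fields $\Phi(\theta s,0)/\theta$ as $\theta\downarrow0$, and is itself a gradient. Its pieces, and hence $Q$, are symmetric. □

We call $G$ the *switching map*. Up to a factor 2, its pieces are the Hessians of the cost with respect to the switching times. When $G$ is coherent, $\nu=\nu(G)$ is the *Morse index* of the extremal.

THEOREM 4.1. *Let $w^0$ be a regular extremal of $(\mathrm O)_0$. Then $S$ is Aubin continuous at $(0,w^0)$ if and only if $G$ is coherent. In that case $S$ has $N(G)$ branches, and the following hold.*

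(a) *If the bracket graph has no directed triangle, then $S$ has a Lipschitzian localization.*

(b) *If at most three controls switch at any one time, then $N(G)=2^b$. The integer $b$ exceeds neither the Morse index nor the number of directed triangles.*

(c) *If $N(G)>1$, then $S$ has no continuous local selection through $w^0$.*

Part (a) covers all regular extremals with two controls or with vanishing brackets. It also shows that longer directed cycles alone cannot cause branching.

*Proof of Theorem* 4.1. If $G$ is coherent, Lemma 4.1 gives the determinant condition of Theorem 2.1(b). Also, $\Phi(\cdot,0)$ and $G$ have the same local degree, because their difference is $o(|s|)$.

Conversely, let $S$ be Aubin continuous. Then so is $\Phi(\cdot,0)^{-1}$, by Theorem 2.1(a). Aubin continuity of an inverse persists when a function with sufficiently small Lipschitz constant is added [3, Corollary 2.1]. Hence $G^{-1}$ is Aubin continuous at $(0,0)$. By homogeneity $G$ is open, and therefore coherent.

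Statements (a)–(c) now follow from Theorems 2.1 and 3.1. □

*Remark* 4.1. If $G$ is coherent and $w^0$ is an $L^1$-local minimizer, then $\nu=0$ and $N(G)=1$. This agrees with [3, 11]. To see it, note that $F(s)=\frac12s^{\mathsf T}G(s)$ is then nonnegative. For small $\theta>0$ and almost every $y$, the function $F(s)+\theta|s|^2-y^{\mathsf T}s$ attains its minimum inside a chamber. The piece on that chamber is positive definite. By Property 3.2 all pieces are, so $G$ is strongly monotone.

*Remark* 4.2. The maps $\Phi$ and $w$ are Lipschitz in $p$ with respect to the weaker norm $\|(\xi,\chi,\psi)\|_1+\|\vartheta\|_\infty$. By (3), the Aubin estimate holds in this norm for parameters that are small in $P$. The examples below therefore also separate the two-norm versions of the two properties, of the kind introduced in [15].

## 5. Examples with Box Constraints

THEOREM 5.1. *In each of the following cases there is a regular extremal of a linear-quadratic problem $(\mathrm O)_0$ at which $S$ is Aubin continuous and has no continuous local selection.*

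(a) *Problem* (1) *has such an extremal, with Morse index one and two branches.*

(b) *Every finite oriented graph that contains a directed triangle is the bracket graph of such an extremal.*

(c) *For every $k\ge1$ there is such an extremal with three controls, Morse index $k$ and $2^k$ branches.*

Together with Theorem 4.1(a), part (b) gives the following.

COROLLARY 5.1. *For a finite oriented graph $D$, the following are equivalent:*

(i) *for every problem $(\mathrm O)_p$ and every regular extremal with bracket graph $D$, Aubin continuity of $S$ implies Lipschitzian localization;*

(ii) *$D$ has no directed triangle.*

*Proof of Theorem* 5.1. We first show that every map (4) is a switching map. Take $m=r$, let $\mathbf 1=(1,\dots,1)^{\mathsf T}$, and choose $\lambda>\max_i\sum_j|c_{ij}|$. With $K=\frac12(Q-\lambda I-c)$, consider

$$
\text{minimize }\int_0^1u^{\mathsf T}\Big(Kx+\lambda\big(t-\tfrac12\big)\mathbf 1+\tfrac12c\mathbf 1\Big)dt,\qquad\dot x=u,\quad x(0)=0,\quad|u_i|\le1. \tag{17}
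$$

Here $q(t)=K^{\mathsf T}(x(1)-x(t))$, $a_i=\lambda$ and $h=K-K^{\mathsf T}=-c$. Therefore

$$
\sigma(t)=-c\,x(t)+K^{\mathsf T}x(1)+\lambda\big(t-\tfrac12\big)\mathbf 1+\tfrac12c\mathbf 1.
$$

If $u_i$ switches from $1$ to $-1$ at $\frac12+s_i$, then

$$
x_i(t)=\tfrac12+s_i-\big|t-\tfrac12-s_i\big|,\qquad x(1)=2s.
$$

For $s=0$ this gives $\sigma(t)=\lambda(t-\frac12)\mathbf 1+|t-\frac12|\,c\mathbf 1$. By the choice of $\lambda$, we have a regular extremal with all $\varepsilon_i=1$. Substituting $t=\frac12+s_i$ into $\sigma_i$ gives $\Phi(s,0)=G(s)$.

(a) Take $r=3$, $Q=\mathbf 1\mathbf 1^{\mathsf T}$, $c_{12}=c_{23}=c_{31}=1$ and $\lambda=3$. Then (17) is problem (1), and the switching map is

$$
G^*_i(s)=s_1+s_2+s_3+|s_i-s_{i+1}|-|s_i-s_{i-1}|.
$$

Its pieces are $\mathbf 1\mathbf 1^{\mathsf T}\pm E_{12}\pm E_{23}\pm E_{31}$. The three signs are never all equal, because the differences $s_i-s_{i+1}$ sum to zero. By (5), each piece has determinant $-9$ and exactly one negative eigenvalue. So $G^*$ is coherent with index one.

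Since $G^*(s)=G^*(-s)$ whenever $s\perp\mathbf 1$, Lemma 3.1 gives $N(G^*)=2$. For example, under the constant tilt $\vartheta=(0,\delta,-\delta)$ with small $\delta>0$, the two extremals have switching times $\frac12\mathbf 1\pm\frac\delta3(2,-1,-1)$.

(b) Label a directed triangle $1\to2\to3\to1$. Let $Q$ be the direct sum of the matrix in (a) and an identity matrix. Give weight $1$ to the arcs of the triangle and weight $\theta$ to all other arcs.

For $\theta=0$ the map (4) is $G^*\times\mathrm{id}$. For small $\theta>0$, every piece is within $O(\theta)$ of a piece of that map. Coherence and $N=2$ therefore persist, and (17) gives the required problem.

(c) For $j=1,\dots,k$, let $t_j=(2j-1)/(2k)$ and $\varepsilon_j=(-1)^{j-1}$. The zeros in $[0,1]$ of $g(t)=-\cos(k\pi t)/(k\pi)$ are the $t_j$, and $\dot g(t_j)=\varepsilon_j$. Choose a smooth even function $b$, equal to $1$ near $0$ and supported in $(-\frac1{2k},\frac1{2k})$. Put $b_j(t)=\varepsilon_jb(t-t_j)$.

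With $K$ as in (a), controls $u\in[-1,1]^3$ and states $x^1,\dots,x^k\in\mathbf R^3$, consider

$$
\text{minimize }\int_0^1u^{\mathsf T}\Big(\sum_jb_j(t)Kx^j+3g(t)\mathbf 1\Big)dt,\qquad\dot x^j=b_j(t)u,\quad x^j(0)=0.
$$

Now

$$
\sigma(t)=\sum_jb_j(t)\big[(K-K^{\mathsf T})x^j(t)+K^{\mathsf T}x^j(1)\big]+3g(t)\mathbf 1.
$$

For $u^0=-\operatorname{sgn}(g)\mathbf 1$, each $x^j(t)$ is a multiple of $\mathbf 1$ and $x^j(1)=0$. Hence $\sigma^0=3g\mathbf 1$, and $u^0$ is an extremal control. It is regular, since the expression in (13) at $t_j$ equals $3\varepsilon_j+v_{i-1}-v_{i+1}$.

Displace the switches at $t_j$ by $s^j\in\mathbf R^3$. Then $x^j(1)=2s^j$, and near $t_j$,

$$
x^j_i(t)=\int_0^\infty b+s_i^j-|t-t_j-s_i^j|.
$$

The computation made for (17) shows that the switching map is $(G^*(s^1),\dots,G^*(s^k))$. It is coherent, with index $k$ and $N=2^k$.

In all three cases, Theorem 4.1 completes the proof. □

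The bound $N\le2^\nu$ is thus sharp when at most three controls switch at once. We have not determined whether it remains true for switches of higher multiplicity.

## 6. Polyhedral Control Sets

For a box, Theorem 4.1(a) excludes branching at regular extremals when the brackets vanish. We now show that other polytopes behave differently.

For $v\in\mathbf R^3$ write $\bar v=(v_1,v_2)$. Given $\mu>0$ and a polytope $U\subset\mathbf R^3$, consider

$$
\text{minimize }\int_0^1\Big[\big(\tfrac12-t\big)u_3-\mu^{-1}\bar x^{\mathsf T}\bar u+\vartheta^{\mathsf T}u+\psi^{\mathsf T}x\Big]dt,\qquad\dot x=u-\xi,\quad x(0)=0,\quad u\in U. \tag{18}
$$

All brackets $h_{ij}$ vanish identically. The set $U$ is not perturbed, and the Pontryagin map $S$ of $p=(\xi,\psi,\vartheta)$ is considered in the same norms as before.

THEOREM 6.1. *For every $k\ge2$ there are $\mu>0$ and a polytope $U$ with $2k+2$ vertices such that* (18), *with $p=0$, has an extremal with a single jump at which $S$ is Aubin continuous and has at least $2k-1$ branches.*

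*Proof.* Let $n_j=(\cos\frac{\pi j}k,\sin\frac{\pi j}k)$, and set

$$
U=\operatorname{conv}\big\{\pm e_3,\ (n_j,(-1)^j\eta),\ j=1,\dots,2k\big\},\qquad2\cos^2\frac\pi{2k}<\mu<2.
$$

For small $\eta>0$, the polytope $U$ has the edges of a bipyramid over a $2k$-gon, and none of them is horizontal. Orient each edge vector $d$ upward, so that $d_3>0$. The reference control is $-e_3$ before $t=\frac12$ and $e_3$ afterwards.

*The reduction.* Solving the state and adjoint equations gives

$$
-\sigma(t)=\Big(\mu^{-1}\int_0^1\bar u\,dt,\ t-\tfrac12\Big)+\rho(t),
$$

where $\rho\in W^{1,\infty}$ depends linearly and continuously on $p$. For small $s\in\mathbf R^2$ and small $p$, let $u_{s,p}(t)$ maximize over $U$ the inner product with

$$
\gamma(t)=\big(s-\bar\rho(\tfrac12),\ t-\tfrac12\big)+\rho(t).
$$

For each edge, $d^{\mathsf T}\gamma(t)$ increases at rate at least $\eta$. It has a unique zero $t_d$, which is Lipschitz in $(s,p)$. At all other times the maximizer is a vertex, determined by the signs of the numbers $t-t_d$. Hence $u_{s,p}$ is Lipschitz as a map into $L^1$.

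Let $w(s,p)$ be the corresponding triple, and put

$$
\Phi(s,p)=\int_0^1\bar u_{s,p}\,dt-\mu\big(s-\bar\rho(\tfrac12)\big).
$$

The equation $\Phi=0$ says that $\gamma=-\sigma$, and it determines $s$ from $(u,p)$. This gives (R1) and (R2). Constant tilts give (R3).

*The determinant condition.* At a jump time $t$, both values of the control lie in the face on which $\gamma(t)$ is maximal. Just after $t$, every upward edge of that face increases the objective, so the new value is the top vertex of the face. The two values are therefore joined by an upward edge path in the face, and $t_d=t$ for all its edges.

Concatenating these paths gives an upward path $\Gamma$ from $-e_3$ to $e_3$ with

$$
\int_0^1\bar u_{s,p}\,dt=-\sum_{d\in\Gamma}t_d\,\bar d.
$$

Thus $\Phi(\cdot,p)$ agrees at each point with one of finitely many Lipschitz maps. Almost everywhere, its derivative agrees with the derivative of one of them. Since $\nabla_st_d=-\bar d/d_3+O(\|p\|)$, this derivative is within $O(\|p\|)$ of one of the matrices

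$$
M_\Gamma-\mu I,\qquad M_\Gamma=\sum_{d\in\Gamma}\bar d\,\bar d^{\mathsf T}/d_3.
$$

An upward path has either one intermediate vertex or two adjacent ones. The eigenvalues of $M_\Gamma$ in these two cases are, respectively,

$$
\Big\{0,\ \frac2{1-\eta^2}\Big\}\qquad\text{and}\qquad\Big\{\frac{2\cos^2\frac\pi{2k}}{1-\eta},\ \frac{2\sin^2\frac\pi{2k}}{\eta(1-\eta)}\Big\}.
$$

For small $\eta$, the number $\mu$ lies strictly between the two eigenvalues in both cases. So all the determinants are negative. By Theorem 2.1, $S$ is Aubin continuous and has some finite number $N$ of branches.

*The number of branches.* Near $0$, the map $\Phi(\cdot,0)$ is piecewise linear and positively homogeneous. It is the gradient of

$$
F(s)=\int_{\mathbf R}\Big(\max_{v\in U}(s^{\mathsf T}\bar v+tv_3)-|t|\Big)dt-\frac\mu2|s|^2.
$$

As $\eta\to0$, this function converges to $(\max_jn_j^{\mathsf T}s)^2-\frac\mu2|s|^2$. The limit is positive in the $2k$ directions $n_j$ and negative in the $2k$ bisecting directions. Hence, for small $\eta$, the function $s^{\mathsf T}\Phi(s,0)=2F(s)$ has at least $4k$ zeros on a small circle about $0$.

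Since $\Phi(\cdot,0)$ reverses orientation, the angle $\arg s-\arg\Phi(s,0)$ increases strictly along this circle, by $2\pi(N+1)$ in total. Its cosine therefore vanishes exactly $2(N+1)$ times. Thus $2(N+1)\ge4k$, that is, $N\ge2k-1$. □
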